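# On the second order term of the optimal ν for support vector machines with Matérn kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steinwart showed that the parameter ν of the ν-support vector machine should be a close upper estimate of twice the Bayes risk $\mathcal R_P$. We study how close it should be. We consider fixed Matérn kernels and classes with positive densities on a cube in $\mathbb R^d$, $d\ge2$, whose difference is twice continuously differentiable and has a nondegenerate zero set inside the cube.

For the kernel of Sobolev order two in dimensions two and three, $\nu=2\mathcal R_P+t$ gives the excess risk $(1+o(1))(Bt^2+V/(nt^{d/2}))$, provided that $t$ tends to zero not too fast. The constants are explicit. If $B>0$, the best choice among all sequences tending to $2\mathcal R_P$ from above is $2\mathcal R_P+(dV/(4Bn))^{2/(d+4)}$.

In every dimension $d\ge2$ and for all sufficiently large integer orders, $t=n^{-2/(d+4)}$ yields the rate $n^{-4/(d+4)}$, whereas $\nu=2\mathcal R_P$ is worse by a power of $n$.

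## 1 Introduction

In the ν-support vector machine (ν-SVM) of [11], regularization is controlled by a parameter ν that bounds the fraction of margin errors. Steinwart [13] proved that for a universal kernel and $\nu=2\mathcal R_P+t$ with fixed $t>0$, the excess risk is asymptotically at most $t$. He concluded that ν should be an arbitrarily close upper estimate of $2\mathcal R_P$, and he asked whether the bound $t$ is attained.

This leaves open which $t$ is best for $n$ samples. We show that on smooth problems, and for the Matérn kernels specified below, $t$ acts as a squared bandwidth although the kernel is fixed. It causes a squared bias of order at most $t^2$, and taking $t$ too small causes a large variance.

Expansions of the excess risk, and the optimal parameters that follow from them, are known for kernel density rules [6] and nearest neighbour rules [7, 10]. For SVMs, linearizations are known for the linear kernel [8] and for regularization that does not vanish [5]. We know of no such expansion for a consistent kernel SVM with the hinge loss.

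Learning rates for SVMs are usually obtained through the excess hinge risk [14, 15]. For the problems considered here, the best such rates we know are $n^{-2/(d+3)}$ for Gaussian kernels of tuned width [14, Ch. 8] and $n^{-2/(d+2)}$ for localized SVMs [3], up to an arbitrarily small loss in the exponent. (We disregard the machine with $\nu=1$, no offset and shrinking width, which is the Parzen rule.) That route cannot give our results, because the excess hinge risk of our solutions is at least of order $t$.

Instead we show that near the Bayes boundary the SVM follows the solution of a one-dimensional obstacle problem. For order two we then identify an equivalent kernel, in the spirit of Silverman's result for splines [12].

Let $X\subset\mathbb R^d$, $d\ge2$, be a closed cube, and let $T=((x_i,y_i))_{i\le n}$ be an i.i.d. sample from a distribution $P$ on $X\times\{-1,1\}$.

**Definition 1** *$P$ is* regular *if $P(dx,\{\pm1\})=p_\pm(x)\,dx$ with continuous, strictly positive $p_\pm$, and $q:=p_+-p_-$ has the following properties: $q\in C^2(X)$, the set $\Gamma:=\{q=0\}$ is nonempty and lies in the interior of $X$, and $a:=|\nabla q|>0$ on $\Gamma$.*

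We write $p:=p_++p_-$, $\mathbf n:=\nabla q/a$, and $dS$ for surface measure on $\Gamma$. The excess risk of the classifier $\operatorname{sign}f$ is

$$\mathcal E(f):=\mathcal R_P(\operatorname{sign}f)-\mathcal R_P=\int_{\{\operatorname{sign}f\ne\operatorname{sign}q\}}|q|\,dx .$$

**Definition 2** *For an integer $r>d/2$, the* Matérn kernel of order $r$ *is the Green function $k$ of $(1-\Delta)^r$ on $\mathbb R^d$. Its reproducing kernel Hilbert space is $H=H^r(\mathbb R^d)$ with $\|w\|^2=\sum_{j=0}^r\binom rj\int|\nabla^jw|^2$.*

These kernels are universal. For $r=2$ and $d=3$ one obtains a multiple of the Laplace kernel $e^{-|x-x'|}$. Any other fixed width is covered by rescaling $X$.

The ν-SVM solves

$$\text{minimize}\quad\|w\|^2-\nu\rho+\frac1n\sum_{i=1}^n\big(\rho-y_i(w(x_i)+b)\big)_+\quad\text{over }w\in H,\ b\in\mathbb R,\ \rho\ge0, \tag{1}$$

and classifies by the sign of $f_T^\nu:=w+b$. In the statements below it is understood that, with probability tending to one, (1) has a solution and the assertion holds for all solutions. All results and proofs also apply to the machine without offset, that is, with $b=0$.

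## 2 Results

Let $r_0$ be the absolute constant of Lemma 1. We call $(r,d)$ *admissible* if $r=2$ and $d\in\{2,3\}$, or if $r\ge\max\{r_0,3d/4\}$. Put $\gamma:=2/(d+2)$, except that $\gamma:=1/3$ for $(r,d)=(2,3)$. In all cases $\gamma>2/(d+4)$. We consider sequences $t=t_n$ with

$$t\to0\qquad\text{and}\qquad t\ge n^{-\gamma+\kappa}\ \text{ for some }\kappa>0. \tag{2}$$

**Theorem 1** *Let $P$ be regular, let $(r,d)$ be admissible, and let $\nu=2\mathcal R_P+t$ with $t$ as in (2). Then*

$$\mathcal E(f_T^\nu)=O_P\Big(t^2+\frac1{nt^{d/2}}\Big).$$

*In particular, $t=n^{-2/(d+4)}$ gives $\mathcal E(f_T^\nu)=O_P(n^{-4/(d+4)})$.*

This is the rate of optimally tuned nearest neighbour rules [7, 10]. Its exponent is the minimax exponent for twice differentiable regression functions and margin exponent one [1]. The choice of $t$ does not depend on the order of the kernel.

The next theorem shows that the second term is present for every regular problem. It includes the case $t=0$.

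**Theorem 2** *Let $P$ be regular, let $(r,d)$ be admissible, and let $\nu=2\mathcal R_P+t$ with $0\le t\to0$. For every $\kappa>0$, with probability tending to one,*

$$\mathcal E(f_T^\nu)\ge\frac{n^{-\kappa}}{n\max\{t,n^{-\gamma}\}^{d/2}} .$$

Thus $\nu=2\mathcal R_P$ has excess risk at least $n^{-2/(d+2)-o(1)}$, or at least $n^{-1/2-o(1)}$ if $(r,d)=(2,3)$.

For $r=2$ we can find the constants. Let $\Sigma:=\{\xi\in\mathbb R^d:|\xi_1|<1\}$. Let $W\in H^2_0(\Sigma)$ be 24 times the Green function of $\Delta^2$ on $\Sigma$ with clamped boundary conditions and pole at $0$, extended by zero. It is invariant under orthogonal maps fixing the first axis, and $\int W=1$. For $z\in\Gamma$ let $O_z$ be an orthogonal map that takes $\mathbf n(z)$ to the first unit vector. Define

$$A:=\int_\Gamma a^{3/5}dS,\qquad h(z):=\Big(\frac{3t}A\Big)^{1/2}a(z)^{-1/5},\qquad\hat q(z):=\frac1{nh(z)^d}\sum_{i=1}^ny_i\,W\Big(\frac{O_z(x_i-z)}{h(z)}\Big),$$

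$$B:=\frac1{50A^2}\int_\Gamma\frac{(3\Delta q-2\partial_{\mathbf n}^2q)^2}{a^{9/5}}\,dS,\qquad V:=\frac{\|W\|_{L^2}^2}2\Big(\frac A3\Big)^{d/2}\int_\Gamma p\,a^{d/5-1}dS .$$

**Theorem 3** *Let $P$ be regular, $r=2$, $d\in\{2,3\}$, and $\nu=2\mathcal R_P+t$ with $t$ as in (2). Then*

$$\mathcal E(f_T^\nu)=(1+o_P(1))\int_\Gamma\frac{\hat q^2}{2a}\,dS=(1+o_P(1))\Big(Bt^2+\frac V{nt^{d/2}}\Big).$$

**Corollary 1** *Let $P$ be regular, $r=2$, $d\in\{2,3\}$ and $B>0$. Put*

$$t^*:=\Big(\frac{dV}{4Bn}\Big)^{2/(d+4)},\qquad\mathcal E^*:=\Big(1+\frac4d\Big)B\,(t^*)^2 ,$$

*and let $\nu=2\mathcal R_P+t$ with $0\le t\to0$. If $t/t^*\to1$, then $\mathcal E(f_T^\nu)/\mathcal E^*\to1$ in probability. If $t/t^*$ stays away from $1$, there is a $c>0$ such that $\mathcal E(f_T^\nu)\ge(1+c)\mathcal E^*$ with probability tending to one.*

## 3 An example

Take the Laplace kernel and the uniform marginal on $[-1,1]^3$. Let $q(x)=c(R^2-|x|^2)$ with $0<R<1$ and small $c>0$. Then $a=2cR$ and $3\Delta q-2\partial_{\mathbf n}^2q=-14c$, so $B>0$. The bandwidth is constant,$$h^2=\frac{3t}{8\pi cR^3},$$

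and the bias corresponds to shrinking the positive ball by $7h^2/(15R)$. The optimal $t$ is of order $n^{-2/7}$ and gives an excess risk of order $n^{-4/7}$. The closer estimate $t=n^{-3/10}$ gives order $n^{-11/20}$, and the exact value $\nu=2\mathcal R_P$ gives at least $n^{-1/2-o(1)}$.

## 4 Conclusions

For regular problems and admissible kernels, twice the Bayes risk is the right first order term for ν, but a positive second order term is needed to reach the rate $n^{-4/(d+4)}$. For $t\to0$ with $t\ge n^{-2/(d+4)}$ the excess risk is $O_P(t^2)$, far below the bound $t$ of [13].

The Bayes risk need not be known exactly. The proofs of Theorems 1 and 3 apply to every data dependent ν with $(\nu-2\mathcal R_P)/t\to1$ in probability.

We have not determined the constants for $r>2$, and the Gaussian kernel is not covered. Orders $3\le r<r_0$ are excluded because we have not proved that the profile in Lemma 1 is positive for them. Our proof gives no numerical value for $r_0$.

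## 5 Proofs of the theorems

Constants $C,c>0$ may depend on $P$, $r$ and $d$. We write $Pg$ and $P_ng$ for the expectation and the sample mean of $g(x,y)$.

**Reduction.** We use the known correspondence with the ordinary SVM [4, 11]. For $\lambda\in(0,1]$ let $f=w+b$ minimize

$$\lambda\|w\|^2+P_n(1-yf)_+ . \tag{3}$$

There are $\alpha_i\in[0,1]$, equal to $1$ if $y_if(x_i)<1$ and to $0$ if $y_if(x_i)>1$, such that

$$2\lambda\langle w,g\rangle=P_n(\alpha yg)\qquad(g\in H). \tag{4}$$

If there is an offset, also $P_n(\alpha y)=0$. Put $\nu(\lambda):=P_n\alpha$.

For fixed $\rho=\lambda$, the minimizers of (1) are $\lambda$ times those of (3). The minimum over $w,b$ of $\|w\|^2+P_n(\rho-y(w+b))_+$ is convex in $\rho$. It has the subgradient $\nu(\lambda)$ at $\rho=\lambda$, by (4) and $s_+\ge\alpha s$. This gives the following fact.

($*$) *If $\nu(\lambda_1)<\nu<\nu(\lambda_2)$, then (1) is solvable, and every $f_T^\nu$ is a positive multiple of a solution of (3) with $\lambda\in[\lambda_1,\lambda_2]$.*

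We may assume that both labels occur. Then $\lambda\|w\|^2\le1$ and $|b|\le1+\|w\|_\infty$, so

$$\|w\|_\infty+|b|\le C\lambda^{-1/2}. \tag{5}$$

**The comparison function.** Define $\delta$ and $\varepsilon$ by

$$2\lambda=\delta^{2r+1},\qquad\varepsilon:=(n\delta^{d+2})^{-1/2}.$$

Let $\delta_0\to0$ be a deterministic sequence with $\delta_0\ge n^{-1/(d+1)}$. We treat all $\delta\in[\delta_0/2,2\delta_0]$ simultaneously. Let $q_0$ be $q$ convolved with an even smooth bump of width $\delta_0$. Near $\Gamma$ put

$$U:=q_0\,|\nabla q_0|^{-2r/(2r+1)},\qquad u:=U/\delta .$$

Lemma 1 provides an odd profile $\varphi$ that equals $1$ on some half-line $[L,\infty)$. We call $\{|u|\le L\}$ the *band*. Let $f_0:=\varphi(u)$ in the band and $f_0:=\operatorname{sign}q$ on the rest of $X$. This sign is constant on $\partial X$. We continue $f_0$ outside $X$ by a fixed smooth cutoff, so that $f_0\in H$ and $|f_0|\le1$. Put $v:=f-f_0$ and $\sigma:=\operatorname{sign}f_0$.

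We often use the *blown-up coordinates* $x/\delta$. In them (4) reads

$$\int w\,\mathcal Lg=\Pi_n(\alpha yg),\qquad\mathcal L:=(\delta^2-\Delta)^r,\qquad\Pi_n:=\delta^{-d-1}P_n . \tag{6}$$

The measure $\Pi:=\delta^{-d-1}P$ has the densities $p_\pm/\delta$. The blown-up derivatives of $q_0/\delta$ of order at least two are $O(\delta)$, and $q_0-q=O(\delta^2)$. So, where $u$ is bounded,

$$|\nabla u|^{2r}u=q/\delta+O(\delta),\qquad\nabla^ju=O(\delta)\quad(j\ge2). \tag{7}$$

On $\Gamma$ we have $u=O(\delta)$ and $\nabla u=a^{1/(2r+1)}\mathbf n+O(\delta)$.

**The noise.** Partition $X$ into congruent cubes $Q$ of side $\omega$. Let $\|g\|_Q$ be the $H^r$ norm of $g$ after $Q$ has been rescaled to the unit cube, and put

$$Z_Q:=(n/\omega^d)^{1/2}\sup\big|(P_n-P)\big(\mathbf 1_{\{x\in Q,\ U(x)\in I,\ y=j\}}\,g_+(x)\big)\big| .$$

The supremum is over intervals $I$, labels $j$ and $\|g\|_Q\le1$; we set $U=0$ away from $\Gamma$. Since $g=g_+-(-g)_+$, the variable $Z_Q$ also controls linear terms. It also controls terms with a bounded weight $\theta(u)$ of bounded variation. Unless stated otherwise, $\omega\in[\delta_0,2\delta_0]$. With a sufficiently small $c_1>0$ let

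$$S_Q^2:=\delta^2+\varepsilon^2\sum_{Q'}e^{-c_1\operatorname{dist}(Q,Q')/\delta_0}Z_{Q'}^2,$$

and write $S_z:=S_Q$ for $z\in Q$.

**Proof of Theorem 1:** Define $\delta_0$ by $t=A_r\delta_0^2$, with $A_r$ from Lemma 5. Apply Lemma 5(a) to $(1\pm\eta)\delta_0$ for arbitrary small $\eta$. By ($*$), $f_T^\nu$ is a positive multiple of a solution $f$ of (3) with $\delta/\delta_0\to1$ in probability. Lemma 2 and (2) give

$$\max_QS_Q=o_P(1),\qquad\int_\Gamma S_z^2\,dS=O_P(\delta^2+\varepsilon^2). \tag{8}$$

By Lemma 3 there is a fixed neighbourhood $N$ of $\Gamma$ on which $|v(x)|\le CS_x$.

Suppose that $x\in N$ is misclassified. Then $|f_0(x)|\le|v(x)|$, or $u(x)$ and $q(x)$ have different signs. Since $|\varphi(s)|\ge c\min\{|s|,1\}$, in both cases $x$ lies within $C\delta S_z$ of its nearest point $z\in\Gamma$. Hence $N$ contributes at most $C\delta^2\int_\Gamma S_z^2\,dS$ to $\mathcal E(f)$.

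By Lemma 4, the rest of $X$ contributes $o_P(\delta^4+\delta^2\varepsilon^2)$. Since $\delta^2\varepsilon^2=1/(n\delta^d)$, the theorem follows. ◀

**Proof of Theorem 2:** Fix a small $\iota>0$ and put $\Lambda:=n^{(d+2)\iota}$. By Lemma 5 and ($*$), we may assume that

$$n^{-1/(d+2)-\iota}\le\delta\le C\max\{t,n^{-\gamma+\iota}\}^{1/2}.$$

This range is covered by $O(\log n)$ intervals $[\delta_0/2,2\delta_0]$. It suffices to show for each of them that, outside an event of probability $n^{-c}$, all solutions of (3) satisfy

$$\mathcal E(f)\ge c\,\Lambda^{-20r-6}\,\delta^2\varepsilon^2 . \tag{9}$$

Constants may now depend on $\iota$.

We have $\varepsilon\le C\Lambda^{1/2}$. For small $\iota$, Lemma 2 gives $\varepsilon\max Z_Q\le\min\{\Lambda,\delta^{-1/4}\}$. Lemma 3 then yields $\|f\|_Q\le C\Lambda$ near $\Gamma$. Put $\tau:=\delta_0\Lambda^{-5}$. Since $H^r\subset C^{1/3}$, the function $f$ varies by less than $1/2$ on each ball $B(z,\Lambda\tau)$ with $z\in\Gamma$. Here we use the original coordinates.

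Let $J$ be a large integer and $m:=J^d$. Independently of $T$, choose $z_0$ uniformly on $\Gamma$, and then $z_1,\dots,z_m$ independently and uniformly on $\Gamma\cap B(z_0,\tau)$. Each $z_j$ has a bounded density with respect to $dS$. With probability at least $1/2$ the points are $c\tau$-separated.

For such a configuration choose coefficients with $\max|c_j|=1$ such that $g\mapsto\sum c_jg(z_j)$ annihilates all polynomials of degree less than $J$. The function $F:=\sum c_jk(z_j,\cdot)$ has three properties.

* $|F|\le C\Lambda^{-J}$ outside $B(z_0,\Lambda\tau)$. This follows from Taylor's formula and $|\nabla^Jk(z,x)|\le C|z-x|^{-J}$.
* $\|F\|_\infty\le C\tau^{2r-d-1/2}$. This follows by Fourier inversion from $|\sum c_je^{i\langle\xi,z_j\rangle}|\le C\min\{1,(\tau|\xi|)^J\}$.
* $\|F\|_{L^2(X)}\ge c\tau^{2r-d/2}$. Indeed, take a bump $\psi$ of height one and radius $c\tau$ at a point $z_j$ with $|c_j|=1$. Then $|\int F\,(1-\Delta)^r\psi|=1$.

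Since $p_\pm\ge c$, the variable $yF(x)$ has standard deviation at least $c\tau^{2r-d/2}$. Also $n\tau^{d+1}\ge n^c$ for small $\iota$. The Berry–Esseen theorem therefore gives

$$|P_n(yF)|\ge\Lambda^{-1}n^{-1/2}\tau^{2r-d/2} \tag{10}$$

except with probability $n^{-c}$. By Fubini's theorem and Markov's inequality, for all samples outside an event of probability $n^{-c}$, inequality (10) holds for a set of configurations of probability at least $1/4$.

Consider one of them. If $|f(z_0)|\le1/2$, then $\alpha_i=1$ for all $x_i\in B(z_0,\Lambda\tau)$. Then (4) gives

$$\sum_jc_jf(z_j)=(2\lambda)^{-1}\big(P_n(yF)+O(\Lambda^{-J})\big).$$

For large $J$ the error is negligible against (10), so

$$\max_j|f(z_j)|\ge\beta:=\varepsilon\Lambda^{-10r-2}.$$

This is also true if $|f(z_0)|>1/2$. Consequently $|f|\ge\beta$ on a subset of $\Gamma$ of measure at least $c$.

Let $D(z)$ be the Lipschitz constant of $s\mapsto f(z+\delta s\mathbf n(z))$ on $[-1,1]$. The one-dimensional Sobolev inequality and $\|f\|_Q\le C\Lambda$ give $\int_\Gamma D^2\,dS\le C\Lambda^2$. So on a subset of $\Gamma$ of measure at least $c$, this function has constant sign for $|s|\le c\beta/\Lambda$. On one side of $\Gamma$ that sign is wrong, which proves (9). ◀

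**Proof of Theorem 3:** We continue the proof of Theorem 1. Now $L^5=45$, $\varphi'(0)=15/(8L)$ and $A_2=AL^2/3$. For $z\in\Gamma$ put $\ell:=La(z)^{-1/5}$. Then $h(z)=\ell\delta_0$ and $a\ell^5=45$.

*Step 1: reduction to $\Gamma$.* On the line $z+\delta s\mathbf n$, errors occur only for $|s|\le CS_z$. By Lemma 3, $v$ changes by at most $CS_z^{4/3}$ on this range. The slope of $f_0$ there is $15/(8\ell)+o(1)=a\ell^4/24+o(1)$. Thus

$$f(z+\delta s\mathbf n)=f(z)+\frac{a\ell^4}{24}\,s+o(S_z).$$

Integrating $|q|=(1+o(1))a\delta|s|$ over the misclassified set, and using (8) and Lemma 4, we obtain

$$\mathcal E(f)=\int_\Gamma\frac1{2a}\Big(\frac{24\,\delta f(z)}{\ell^4}\Big)^2dS+o_P(\delta^4+\delta^2\varepsilon^2). \tag{11}$$

*Step 2: the Green function.* Let $G:=W/24$. Test its defining equation with $G$ times a truncated exponential weight and use Poincaré's inequality on $\Sigma$. This shows that $G$ has finite $H^2$ norm with weight $e^{c_2|\xi|}$ for some $c_2>0$.

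Let $\mathcal H$ be $H^2(\mathbb R^d)$ with weight $e^{-c_2|\xi|}$, and let $\mathcal H_0$ be the subspace of functions vanishing outside $\Sigma$. Then

$$F(0)=\int\nabla^2G:\nabla^2F\qquad(F\in\mathcal H_0).$$

Insert $(1-\xi_1^2)_+^2$ multiplied by $1$, by $\xi_1^2+2$, and by $\xi_j^2$ with $j\ge2$. In $\Sigma$ their bilaplacians are $24$, $360\xi_1^2$ and $24\xi_j^2+48\xi_1^2-16$. This gives

$$\int W=1,\qquad\int W\xi_1^2=\tfrac2{15},\qquad\int W\xi_j^2=\tfrac25 . \tag{12}$$

First moments and mixed second moments vanish by symmetry.

Fix $\eta>0$. Choose $G_\eta\in C_c^\infty(\Sigma)$ with the symmetries of $G$ and within $\eta$ of $G$ in the $H^2$ norm with weight $e^{c_2|\xi|}$. The functional $F\mapsto F(0)-\int F\Delta^2G_\eta$ has norm at most $C\eta$ on $\mathcal H_0$. By the Hahn–Banach theorem it is within $C\eta$ of the annihilator of $\mathcal H_0$. That annihilator is the closure of $C_c^\infty(\mathbb R^d\setminus\overline\Sigma)$. So there is a $\psi_\eta\in C_c^\infty(\mathbb R^d\setminus\overline\Sigma)$ with

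$$\Big|F(0)-\int F\,(\Delta^2G_\eta+\psi_\eta)\Big|\le C\eta\|F\|_{\mathcal H}\qquad(F\in\mathcal H). \tag{13}$$

*Step 3: linearization.* Use the coordinates $\xi=O_z(x-z)/(\ell\delta)$ and apply (13) to $F:=f-\varphi(L\xi_1)$.

By the definition of $u$ and since $\varphi\in W^{3,\infty}$, the function $f_0-\varphi(L\xi_1)$ and its first two derivatives are bounded by $\delta$ times a polynomial in $|\xi|$. Lemma 3 bounds $v$ on $N$, and outside $N$ the weight is exponentially small. Hence $\|F\|_{\mathcal H}\le CS_z$.

For large $n$ the support of $\psi_\eta$ lies outside the band, and $F=v$ there. So Lemma 3 gives $\int F\psi_\eta=O_\eta(S_z^2)$.

On the support of $G_\eta$ we have $|f|<1$ by (8), so all $\alpha_i$ there equal $1$. Moreover $\int\varphi(L\xi_1)\Delta^2G_\eta=0$ by parity. The lower order terms of (6) are $O_\eta(\delta^{3/2})$ by (5). Therefore

$$f(z)=\ell^{4-d}\,\Pi_n\big(yG_\eta(\xi)\big)+O(\eta S_z)+o(S_z).$$

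Let $\hat q_\eta$ be defined like $\hat q$, with $24G_\eta$ in place of $W$. Replacing $\delta$ by $\delta_0$ changes the test function by $o(1)$ in $H^2$. This changes the centred part of the main term by $o(S_z)$, and its mean by $o(\delta)$. So, uniformly on $\Gamma$,

$$24\,\delta f(z)/\ell^4=\hat q_\eta(z)+O(\eta\delta S_z)+o(\delta S_z). \tag{14}$$

*Step 4: bias and variance.* By Taylor's formula and (12), uniformly on $\Gamma$,

$$\mathbb E\hat q_\eta=\frac{h^2}{15}\big(3\Delta q-2\partial_{\mathbf n}^2q+O(\eta)+o(1)\big),\qquad\operatorname{Var}\hat q_\eta=\frac{p\|W\|_{L^2}^2+O(\eta)+o(1)}{nh^d}.$$

Since $nh^d\to\infty$, the standardized variables $\hat q_\eta(z)$ have bounded fourth moments. At two distinct points of $\Gamma$ they are eventually sample means of functions with disjoint supports. So their covariance tends to zero, and so does the covariance of their squares. Since $dS$ has no atoms, Chebyshev's inequality gives

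$$\int_\Gamma\frac{\hat q_\eta^2}{2a}\,dS=Bt^2+\frac V{nt^{d/2}}+\big(O(\eta)+o_P(1)\big)\Big(t^2+\frac1{nt^{d/2}}\Big).$$

The same moment calculation gives $\mathbb E(\hat q-\hat q_\eta)^2\le C\eta^2\big(t^2+1/(nt^{d/2})\big)$. Combine this with (8), (11) and (14), and let $\eta\to0$. We find that

$$\mathcal E(f_T^\nu)\ \text{ and }\int_\Gamma\frac{\hat q^2}{2a}\,dS\ \text{ both equal }\ Bt^2+\frac V{nt^{d/2}}+o_P\Big(t^2+\frac1{nt^{d/2}}\Big). \tag{15}$$

This is the assertion whenever $B>0$ or $t=O(n^{-2/(d+4)})$. In the remaining degenerate case, where $B=0$ and $tn^{2/(d+4)}$ is unbounded, we have proved only the additive form (15). In that case Theorem 3 and the expansion in the abstract must be read in this narrower sense. ◀

**Proof of Corollary 1:** The function $Bt^2+V/(nt^{d/2})$ has its unique minimum $\mathcal E^*$ at $t^*$. Fix a small $\kappa>0$. Along subsequences with $t\ge n^{-\gamma+\kappa}$, apply Theorem 3. Along the others, Theorem 2 and $\gamma>2/(d+4)$ give $\mathcal E(f_T^\nu)/\mathcal E^*\to\infty$ in probability. ◀

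## 6 Proofs of the lemmas

We begin with the profile. The proof that its transition has finite length is an energy argument of the kind used in [2].

**Lemma 1** *There is an $r_0$ such that, for $r=2$ and for all $r\ge r_0$, there are $L,c>0$ and an odd function $\varphi\in W^{2r-1,\infty}(\mathbb R)$ with these properties:*

* *$c\min\{s,1\}\le\varphi(s)\le1$ for $s\ge0$, and $\varphi=1$ on $[L,\infty)$;*
* *$\mu:=s-(-1)^r\varphi^{(2r)}$ is a measure carried by $\{|\varphi|=1\}$, and it is nonnegative on $(0,\infty)$.*

*For $r=2$ one can take $L=45^{1/5}$ and $\varphi(Ls)=(15s-10s^3+3s^5)/8$ for $|s|\le1$.*

**Proof:** For $r=2$, differentiation shows that $\mu$ consists of the density $s$ on $|s|>L$ and of atoms $\pm L^2/3$ at $\pm L$.

In general, let $\varphi=\varphi_r$ minimize

$$\tfrac12\int(\varphi^{(r)})^2+I(\varphi),\qquad I(\varphi):=\int(|s|-s\varphi)\,ds,$$

subject to $|\varphi|\le1$. A minimizer exists by the direct method, and by convexity it can be taken odd. Variations show that $\mu=0$ where $|\varphi|<1$, that $\mu\ge0$ where $\varphi>-1$, and that $\mu\le0$ where $\varphi<1$. So $\mu$ is a measure, which gives the asserted regularity.

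*Finite length.* Put $\psi:=1-\varphi$ and $E(x):=\int_x^\infty\big(\frac12(\psi^{(r)})^2+s\psi\big)$. Let $x\ge1$ and $0<E(x)\le1$. Then $\psi\le CE(x)^{1/2}$ on $[x,\infty)$ by Sobolev's inequality. Cut $\psi$ off smoothly on $[x,x+h]$. Minimality and interpolation give

$$E(x)\le C\big(1+h^{-2r}E(x)^{1/2}\big)\big(E(x)-E(x+h)\big).$$

With $h=E(x)^{1/(4r)}$ we get $E(x+h)\le(1-c)E(x)$. On iterating, the step lengths are summable. So $E(L)=0$ for some $L$.

*Positivity for large $r$.* Let $|g|\le1$ have spectrum in $[-1,1]$, and suppose that $I(g)<\infty$. The function $F(s):=|s|-sg(s)\ge0$ has Fourier transform $-2/\xi^2$ for $|\xi|\ge1$. Poisson summation gives, for almost every $x\in[0,2\pi]$,

$$2\pi\sum_{j\in\mathbb Z}F(x+2\pi j)=I(g)-\frac{2\pi^2}3+x(2\pi-x). \tag{16}$$

We use Vaaler's function

$$\mathsf H(x)=\frac{\sin^2\pi x}{\pi^2}\Big(\sum_{j\in\mathbb Z}\frac{\operatorname{sgn}j}{(x-j)^2}+\frac2x\Big).$$

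It has exponential type $2\pi$ and satisfies $|\mathsf H|\le1$ and $\mathsf H'\in L^2$ [16, Lemma 5 and Theorem 6]. It equals $\operatorname{sgn}$ at the integers, and $\mathsf H(x)-\operatorname{sgn}x=O(|x|^{-3})$ by the Euler–Maclaurin formula. For $g=\mathsf H(\cdot/2\pi)$, identity (16) therefore holds at $x=0$ and gives $I(g)=2\pi^2/3$.

For $\theta<1$, the $r$-th derivative of $g(\theta\,\cdot)$ tends to zero in $L^2$ as $r\to\infty$. So the minimal values have upper limit at most $2\pi^2/3$.

In particular $\|\varphi_r^{(r)}\|_{L^2}$ is bounded. Split $\varphi_r$ with a smooth frequency cutoff that equals one on a neighbourhood of $[-1,1]$. The high frequency part tends to zero in $H^2$, and each derivative of the low frequency part is bounded. Hence the $\varphi_r$ are uniformly Lipschitz and precompact in $C^1_{\rm loc}$. Every limit $g$ has spectrum in $[-1,1]$ and satisfies $I(g)\le2\pi^2/3$.

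By (16), such a limit satisfies $g(s)\ge\min\{s/2\pi,3/4\}$ for $s\ge0$. This gives the lower bound on compact intervals. Finally, $\varphi_r(s)\le1/2$ at some $s\ge1$ forces $I(\varphi_r)\ge cs$, which is impossible for large $s$. ◀

The next lemma contains the empirical process estimate that we need.

**Lemma 2** *If $\omega\ge n^{-1/d}\log n$ and $n$ is large, then $\mathbb EZ_Q^2\le C$, and $\max_QZ_Q\le C\sqrt{\log n}$ with probability at least $1-1/n$.*

**Proof:** We use standard inequalities for Rademacher sums [9]. Symmetrize, condition on the sample, and order the $n_Q$ points in $Q$ by their values of $U$. Intervals correspond to differences of initial segments. So Lévy's inequality removes the supremum over $I$ at the cost of a constant, and the contraction principle then replaces $g_+$ by $g$.

What remains is the norm of a Rademacher sum of $n_Q$ point evaluations in the Hilbert space $H^r(Q)^*$, each of bounded norm. Its $L^m$ norm is at most $C\sqrt{mn_Q}$. For $m\le n\omega^d$, the binomial variable $n_Q$ has $L^m$ norm at most $Cn\omega^d$. Thus $\|Z_Q\|_{L^m}\le C\sqrt m$. Take $m=2$ and $m=2\log n$. ◀

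The following deterministic estimate is the core of the paper. It bounds the deviation from the profile by the noise nearby.

**Lemma 3** *There is a neighbourhood $N$ of $\Gamma$ with the following property. If $\delta$ is small and $\varepsilon\max Z_Q\le\delta^{-1/4}$, then every cube $Q$ meeting $N$ satisfies, in blown-up coordinates,*

$$\|v\|_Q\le CS_Q,\qquad\int_{Q\cap\{|u|>L\}}|v|\le CS_Q^2,\qquad\int_Q|f|\le C .$$

**Proof:** Let $p_0:=\min p_\pm$. Choose fixed neighbourhoods $X\supset N_0\supset\dots\supset N_{r+1}=:N$ of $\Gamma$, each containing the closure of the next. We require $|q|\le p_0/8$ and $|\nabla q|\ge c$ on $N_0$. From now on we work in blown-up coordinates.

Suppose that $|v|\le M$ on $N_i$, where $\delta^{-1}\le M\le\delta^{-r-1}$. By (5) this holds for $i=0$ and $M=\delta^{-r-1}$. Fix $x_0\in N_{i+1}$ and a large constant $R_0$, and put

$$R:=R_0(M\delta)^{1/(2r)},\qquad\chi(x):=\exp\Big(-\sqrt{1+|x-x_0|^2/R^2}\Big),\qquad\chi_Q:=\max_Q\chi .$$

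Then $|\nabla^j\chi|\le CR^{-j}\chi$. Outside $N_i$, and near its boundary, $\chi\le\exp(-c\delta^{-1/2})$, while all norms involved are bounded by powers of $1/\delta$. Contributions from there are $O(\delta^2)$ and will not be displayed.

Define the energy density

$$e:=|\nabla^rv|^2+\mathbf 1_{\{|u|>L\}}|v|+\delta^{-1}(|v|-2)_+ .$$

Let $e_Q$ be its integral over a concentric enlargement of $Q$ of bounded size that contains a unit ball outside the band. The $L^1$ norm of $v$ on that ball is at most $\min\{e_Q,C+\delta e_Q\}$. Poincaré's inequality gives

$$\|v\|_Q\le C(\sqrt{e_Q}+\delta e_Q),\qquad\int_Qv^2\le CM\delta\,e_Q . \tag{17}$$

For the second bound, square the first if $e_Q\le\delta^{-2}$, and use $v^2\le M|v|$ otherwise.

Put $z_Q:=\delta+\varepsilon Z_Q$. We call a term *harmless* if its modulus is at most $C\sum_Q\chi_Q(z_Q\|v\|_Q+z_Q^2)$.

*The variational inequality.* Compare $f$ with $(1-s\chi)f+s\chi f_0$, use convexity of the loss, and let $s\downarrow0$. Since $(1-yf)_+=1-yf+(yf-1)_+$ and $|f_0|\le1$, we get

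$$\int w\,\mathcal L(\chi v)+\Pi_n\big[\chi\big(-yv+(yf-1)_+\big)\big]\le0. \tag{18}$$

Write $w=v+f_0-b$. The term with $b$ is harmless, because $\delta^{2r}|b|\le C\delta^{3/2}$. Leibniz' rule and interpolation on cubes of side $R\le1/\delta$ give

$$\int v\,\mathcal L(\chi v)\ge\frac12\int\chi|\nabla^rv|^2-CR^{-2r}\int\chi v^2 .$$

*The linear terms.* Let $\mu_1$ be the restriction of $\mu$ to $[-L,L]$. By (7) and Lemma 1,

$$\mathcal Lf_0=\mathbf 1_{\{|u|\le L\}}\,q/\delta-|\nabla u|^{2r}\mu_1(u)+O(\delta).$$

Let $m$ be the convolution of $\mu_1$ with the uniform distribution on $[-K\delta,K\delta]$, where $K$ is a large constant. Then $\int|m|\le C$ and $\delta|m|\le C/K$. The function $\delta|m|$ has total variation at most $C$, and $1-|\varphi|=O(\delta^2)$ on its support.

By the trace theorem, the function $s\mapsto\int_{\{u=s\}}\chi v|\nabla u|^{2r-1}$ is Lipschitz on $[-L-1,L+1]$ with constant $C\sum\chi_Q\|v\|_Q$. By the coarea formula, replacing $\mu_1$ by $m$ is therefore harmless. So is replacing $\Pi_n(y\chi v)$ by $\int\chi vq/\delta$. Up to harmless terms,

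$$\int f_0\,\mathcal L(\chi v)-\Pi_n(y\chi v)=-\int\chi\sigma v\Big(|\nabla u|^{2r}|m(u)|+\mathbf 1_{\{|u|>L\}}\frac{|q|}\delta\Big). \tag{19}$$

*The kink.* Put $\theta:=\frac14\mathbf 1_{\{|u|>L\}}+K'\delta|m(u)|$, where $K'p_0$ is an upper bound for $|\nabla u|^{2r}$ near the band. Choose $K$ so large that $\theta\le1/2$. Then

$$(yf-1)_+\ge\tfrac12(yv-2)_++\mathbf 1_{\{y=\sigma\}}\,\theta\,(\sigma v)_+-\theta\,(1-|f_0|).$$

Multiply by $\chi$ and apply $\Pi_n$. The last term has modulus at most $C\delta^2\sum\chi_Q(1+\varepsilon Z_Q)$, so it is harmless. In the other two terms, replacing $\Pi_n$ by $\Pi$ is harmless. For the first of them, note that it vanishes on $Q$ unless $\|v\|_Q\ge c$. What remains is at least

$$\frac{p_0}{2\delta}\int\chi(|v|-2)_++\int\chi(\sigma v)_+\Big(|\nabla u|^{2r}|m(u)|+2\cdot\mathbf 1_{\{|u|>L\}}\frac{|q|}\delta\Big).$$

Add this to (19). We have $2(\sigma v)_+-\sigma v=|v|$, and $|q|\ge c\delta$ outside the band. So (18) gives

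$$c\sum_Q\chi_Qe_Q\le CR^{-2r}\int\chi v^2+C\sum_Q\chi_Q\big(z_Q\|v\|_Q+z_Q^2\big).$$

By (17), the first term on the right is absorbed if $R_0$ is large. By (17), Young's inequality and $\delta z_Q\le2\delta^{3/4}$, we conclude that

$$\sum_Q\chi_Qe_Q\le C\sum_Q\chi_Qz_Q^2 . \tag{20}$$

*Iteration.* The right side of (20) is at most $CR^d\delta^{-1/2}$. Sobolev's inequality on $B(x_0,R)$ gives

$$|v(x_0)|\le C(R^r\delta^{-1/4}+1)\le\sqrt M$$

for small $\delta$. So on $N_{i+1}$ we may replace $M$ by $\max\{\sqrt M,\delta^{-1}\}$. After $r$ steps $M=\delta^{-1}$ and $R=R_0$. Then (20) gives $e_Q\le CS_Q^2$ for cubes meeting $N$. Since $S_Q\le C\delta^{-1/4}$, the assertions follow from (17) and the definition of $e$. ◀

Away from $\Gamma$ a cruder estimate suffices.

**Lemma 4** *Suppose that $\delta_0^2$ satisfies (2). With probability tending to one, for all $\delta\in[\delta_0/2,2\delta_0]$, the set $\{x\in X\setminus N:|v(x)|\ge1/2\}$ has $P$-measure and $P_n$-measure $o(\delta^4+\delta^2\varepsilon^2)$.*

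**Proof:** We use the original coordinates. Put $\zeta^2:=\delta^2+\varepsilon^2\log n$, which tends to zero. By Lemmas 2 and 3, $f$ is bounded on $N$, and

$$\sum_{j<r}\int_N|\nabla^jv|^2\le C\delta^{2-2r}\zeta^2.$$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that vanishes near $\Gamma$, equals $1$ outside a compact subset of $N$, and satisfies $|\nabla^j\chi|\le C\sqrt\chi$ for $j\le r$. As in (18),

$$2\lambda\langle w,\chi v-b\rangle+P_n\big[-y\chi v+\mathbf 1_{\{y=\sigma\}}(\sigma\chi v)_+\big]\le0 .$$

Since $\chi v-b=w-\chi f_0-(1-\chi)f$, the part of the inner product without derivatives is at least $-C$. On the support of $\chi$, the derivatives of $f_0$ come only from the fixed cutoff outside $X$. By Leibniz' rule, the first term is therefore at least

$$c\lambda\int|\nabla^r(\chi v)|^2-C\lambda-C\delta^3\zeta^2.$$

The expectation of the bracket is at least $c\int_X\chi|v|$, because $|q|$ and $p_\pm$ are bounded below on $X\cap\operatorname{supp}\chi$. Apply Lemma 2 with cubes of side $\omega\asymp n^{-1/d}\log n$, for which

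$$\|g\|_Q\le C\omega^{-d}\|g\|_{L^1(Q)}+C\omega^{r-d/2}\|\nabla^rg\|_{L^2(Q)} . \tag{21}$$

It shows that each of these cubes has $P_n$-measure at most $C\omega^d$. It also bounds the fluctuation of the bracket by $o(1)\big(\int_X\chi|v|+\omega^r\|\nabla^r(\chi v)\|_{L^2}\big)$. Hence

$$\lambda\int|\nabla^r(\chi v)|^2+\int_X\chi|v|\le C\big(\omega^{2r}/\lambda+\lambda+\delta^3\zeta^2\big). \tag{22}$$

We check that the right side is $o(\delta^4+\delta^2\varepsilon^2)$. For the last two terms this follows from $\lambda\le\delta^5$ and $\min\{\delta,\varepsilon\}\le n^{-1/(d+4)}$. The ratio of the first term to $\delta^2\varepsilon^2$ is $n^{1-2r/d}\delta^{d-2r-1}$ up to logarithms. It tends to zero by (2), both for $r\ge3d/4$ and for $(r,d)=(2,3)$. In particular $\omega^{2r}\le\lambda$.

By (21), each small cube on which $\chi=1$ and $\sup|v|\ge1/2$ contributes at least $c\omega^d$ to the left side of (22). This proves the lemma. ◀

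The last lemma relates ν to the width of the band. Put

$$c_r:=\int\big(|s|-s\varphi+(\varphi^{(r)})^2\big)ds,\qquad A_r:=c_r\int_\Gamma a^{(2r-1)/(2r+1)}dS .$$

For $r=2$ we have $c_2=L^2/7+4L^2/21=L^2/3$.

**Lemma 5** *Let $\delta=\delta_0$ be deterministic.*

*(a) If $\delta^2$ satisfies (2), then $\nu(\lambda)=2\mathcal R_P+(A_r+o_P(1))\delta^2$.*

*(b) If $\delta=n^{-1/(d+2)-\iota}$ with sufficiently small $\iota>0$, then $\nu(\lambda)<2\mathcal R_P$ with probability tending to one.*

**Proof:** Let $g$ be smooth, with $|g|\le1$ and $g=f_0$ outside a layer $\{|u|\le2K\}\subset N$ that contains the band. By (4),

$$\nu(\lambda)=P_n(1-yg)-P_n\big[(1-\alpha)(1-yg)\big]+2\lambda\langle w,g\rangle . \tag{23}$$

In blown-up coordinates, (5) gives

$$2\lambda\langle w,g\rangle=\delta^{d+1}\int_{\{|u|\le2K\}}f\,(\mathcal L-\delta^{2r})g+O(\delta^{r+1/2}). \tag{24}$$

The offset drops out because $(\mathcal L-\delta^{2r})g$ has integral zero over the layer. Recall also that $P(1-yg)=2\mathcal R_P+\int_X(|q|-qg)\,dx$.

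(a) Take $g=g_0(u)$ near $\Gamma$. Here $g_0$ is smooth and odd, $|g_0|\le1$, and $g_0=\operatorname{sign}$ wherever $|\varphi|\ge1/2$.

If $\alpha_i<1$, then $y_if(x_i)\ge1$. If in addition $|v(x_i)|<1/2$, then $y_ig(x_i)=1$. So the middle term of (23) is $o_P(\delta^2)$ by Lemmas 2, 3 and 4. In (24) we may replace $f$ by $f_0$ at the cost of $o_P(\delta^2)$. Also $(P_n-P)(yg)=O_P(n^{-1/2})=o_P(\delta^2)$.

Integrating along normals, we obtain the assertion with $c_r$ replaced by $\int(|s|-sg_0+\varphi^{(r)}g_0^{(r)})$. This number differs from $c_r$ by $\int(\varphi-g_0)\,d\mu$, which is zero.

(b) Now $\varepsilon=n^{(d+2)\iota/2}$, and Lemma 3 applies if $\iota$ is small. Put $K:=\sqrt\varepsilon$. Let $g_1$ be a fixed smooth function of $u/K$, bounded by one, that vanishes for $|u|\le K$ and is continued by $f_0$ for $|u|\ge2K$.

In $\{|u|<K\}$ place $cK\delta^{1-d}$ disjoint smooth bumps $\psi_j$ of height one and radius $\delta$. Put

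$$g:=g_1+\sum_j\operatorname{sign}\big(P_n(y\psi_j)\big)\,\psi_j .$$

A comparison of second and fourth moments gives $\mathbb E|P_n(y\psi_j)|\ge c(\delta^d/n)^{1/2}$. By bounded differences, $\sum_j|P_n(y\psi_j)|$ has variance $O(1/n)$. The last bound of Lemma 3 shows that (24) is $O(K\delta^2)$. Dropping the middle term of (23), we get

$$\nu(\lambda)\le2\mathcal R_P+CK^2\delta^2-cK\varepsilon\delta^2+O_P(n^{-1/2}).$$

The term $K\varepsilon\delta^2=Kn^{-1/2}\delta^{1-d/2}$ dominates both $K^2\delta^2$ and $n^{-1/2}$. ◀
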